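# An O(√d)-Approximation Algorithm for Complete Set Packing with Monotone Quasiconvex Payoffs of Fixed Rank d

Claude

*Autonomous unpublished manuscript*

We study the complete set packing problem, and the more general winner determination problem, when payoffs are quasiconvex (for example, convex) functions of $d$ common additive attributes of the objects. Nguyen used structure of this kind to solve an LP relaxation for spectrum auctions, but gave no a priori guarantee for the resulting packings. For every fixed $d$ and monotone payoffs, we give a randomised polynomial-time $O(\sqrt d)$-approximation, whatever the numbers of objects and bidders. This is optimal up to an absolute constant unless $\mathrm{NP}\subseteq\mathrm{BPP}$, even for convex payoffs. It also beats the LP relaxation, whose worst-case gap on this class we show to be $\Theta(d)$. If the payoffs are also monotone in fractional amounts of the objects, then for fixed $d$ the ratio improves to an absolute constant, and to $1+\epsilon$ in the convex case. Without monotonicity, five attributes already make the problem NP-hard to approximate within $n^{1/2-\epsilon}$ on $n$ objects.

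Key words: Set Packing Problem; Winner Determination Problem; Coalition Structure Generation; Zonotopes; Hardness of Approximation.

## 1. Introduction and Literature Review

### 1.1. The Complete Set Packing Problem (CSPP)

In the CSPP, every subset of $\mathcal N=\{1,\dots,n\}$ has a payoff, and we seek disjoint subsets of maximum total payoff. For explicitly listed subsets, a ratio of $\sqrt n$ is achievable and $n^{1/2-\epsilon}$ is NP-hard [11, 18, 26].

Nguyen [22] considers payoffs given by a compact formula. He solves the LP relaxation by constraint generation and builds a packing from the resulting columns. In his spectrum auction model, generating a constraint amounts to maximising a convex function over a low-dimensional zonotope, as in Allemand et al. [3], so the LP is solvable in polynomial time. The quality of the packings is measured only by experiment. We ask what low-dimensional convex structure implies for the integer problem itself.

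### 1.2. Payoffs of Fixed Rank

There are $m$ bidders, and bidder $i$ has payoff $v_i(S)\ge0$, with $v_i(\emptyset)=0$. An *allocation* gives disjoint bundles to the bidders, at most one each, and $f^*_{IP}$ is the largest total payoff. The CSPP is the case of $n$ identical bidders.

The instance has *rank at most $d$* if there are attribute vectors $b_1,\dots,b_n\in\mathbb Z^d$ and quasiconvex functions $g_i:\mathbb R^d\to\mathbb R$ such that
$$v_i(S)=g_i(b(S)),\qquad b(S)=\sum_{j\in S}b_j .$$
Quasiconvex means that all sublevel sets are convex. This covers convex synergies of any steepness and their nondecreasing transformations, such as budget caps and thresholds. Attributes may have either sign. Every instance has rank at most $n$, because the vertices of a cube are in convex position.

We use two notions of monotonicity.

- The instance is *monotone* if $v_i(S)\le v_i(T)$ for $S\subseteq T$. This is the usual free disposal assumption.
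- It is *strongly monotone* if $g_i(u+\lambda b_j)\ge g_i(u)$ for all $i,j$, $u\in\mathbb R^d$ and $\lambda\ge0$.

We delete objects with $b_j=0$ and let $\beta$ be an integer bound on the Euclidean norms of the $b_j$. Payoffs are scaled to integers bounded by a given number $V$. Our algorithms receive the $b_j$ and an oracle for the values $v_i(S)$. Polynomial time means polynomial in $n,m,\log\beta,\log V$, with a degree that may depend on $d$. Ratios of randomised algorithms refer to expected payoff.

### 1.3. Related Problems

The closest earlier work concerns convex vector partitioning. Hwang et al. [14] and Onn and Schulman [25] solve that problem in polynomial time when both the dimension and the number of parts are fixed. Chakravarty et al. [6] treat two-attribute problems whose optimal parts are consecutive. Aziz and de Keijzer [4] show that 2 is the best ratio for coalition structures in weighted voting games, which have rank one. Here the number of parts is unrestricted and the rank is any constant.

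Another line of work bounds the number of objects involved in each complementarity (Abraham et al. [1], Feige et al. [9]). That restriction is different from ours, since a rank-one bidder may require all $n$ objects. Low-rank data have also been studied in scheduling (Bhaskara et al. [5]).

### 1.4. Contributions

1. For monotone instances of fixed rank $d$, we give a randomised polynomial-time $O(\sqrt d)$-approximation (Theorem 2). Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, this order is optimal even for the CSPP with a convex payoff (Theorem 6).
2. We show that the worst-case LP gap of monotone instances is $\Theta(d)$ (Theorem 3).
3. For strongly monotone instances of fixed rank, we give an approximation scheme in the convex case and a ratio independent of $d$ in the quasiconvex case (Theorems 4 and 5).
4. We show that without monotonicity, rank five is as hard to approximate as general set packing (Theorem 7).

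Section 2 develops the main algorithm. Section 3 treats strongly monotone auctions and games, Section 4 constructs the hard instances, and Section 5 concludes.

## 2. Approximation Algorithm for Payoffs of Fixed Rank

A *column* $c$ consists of a bidder $i_c$ and a bundle $S_c$. A *fractional solution* gives the columns weights $x_c\ge0$ so that each object and each bidder has total weight at most one. Let $f^*_{LP}$ be the maximum of $\sum_cx_cv_{i_c}(S_c)$. For $n$ identical bidders, this is the LP bound of [22]. Given a cap $\tau$, write
$$\theta_c=\min\{\tau,v_{i_c}(S_c)\},\qquad \mathrm{val}_\tau(x)=\sum_cx_c\theta_c .$$

The algorithm samples columns at a rate of order $1/\sqrt d$. Each sampled bundle loses a similar fraction of its objects in conflicts, which may destroy its whole payoff. We repair it with spare objects, of which about $\sqrt d$ bundles' worth are available per winner.

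### 2.1. Two Consequences of Quasiconvexity

LEMMA 1. *For every $i$ and $S$ there is a score vector $w$ such that $w\cdot b(T)\ge w\cdot b(S)$ implies $v_i(T)\ge v_i(S)$. If $v_i(S)>0$, then $w\cdot b(S)>0$. In a strongly monotone instance we may also require $w\cdot b_j\ge0$ for all $j$.*

Proof. If $v_i(S)=0$, take $w=0$. Otherwise let $K=\operatorname{conv}\{b(T):v_i(T)<v_i(S)\}$. This polytope contains $0$, and $g_i<v_i(S)$ throughout it. Strictly separate $b(S)$ from $K$. Under strong monotonicity, $g_i<v_i(S)$ also holds on the polyhedron $K-\operatorname{cone}(b_1,\dots,b_n)$, and we separate from that instead. □

For $Y\subseteq\mathcal N$, define the zonotope $Z(Y)=\{\sum_{j\in Y}\lambda_jb_j:|\lambda_j|\le1\}$. A point $u$ lies in $Z(Y)$ exactly when $w\cdot u\le\sum_{j\in Y}|w\cdot b_j|$ for all $w$.

LEMMA 2. *In a monotone instance, let $A,L,Y$ be pairwise disjoint, with $b(L)\in Z(Y)$. Then $v_i(A\cup L)\le v_i(A\cup Y)$ for every $i$.*

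Proof. Write $b(L)=\sum_{j\in Y}\lambda_jb_j$ with $|\lambda_j|\le1$, and let $Y^-=\{j:\lambda_j<0\}$. Then
$$b(A\cup L\cup Y^-)=b(A)+\sum_{j\in Y\setminus Y^-}\lambda_jb_j+\sum_{j\in Y^-}(1+\lambda_j)b_j .$$
All coefficients lie in $[0,1]$, so this point is a convex combination of points $b(A\cup Y')$ with $Y'\subseteq Y$. Hence
$$v_i(A\cup L)\le v_i(A\cup L\cup Y^-)\le\max_{Y'\subseteq Y}v_i(A\cup Y')=v_i(A\cup Y).\qquad\square$$

### 2.2. Few Winners or a Capped Fractional Solution

The sign vectors of a list of rational affine forms in a fixed number of variables can be enumerated in polynomial time [8]. The next proof combines this fact with LP rounding in the style of Lenstra et al. [19].

LEMMA 3. *For fixed $d$ and $k$, we can find in polynomial time an allocation worth at least half as much as any allocation with at most $k$ winners.*

Proof. Fix such an allocation $(S_i)$ and score vectors $w_i$ for its bundles. Put $p_{ij}=\max\{0,w_i\cdot b_j\}$ and $p_i(S)=\sum_{j\in S}p_{ij}$.

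Repeatedly take the remaining winner $i$ with the largest payoff. Let it annex the other remaining bundle with the largest $p_i$-score, if there is one, and remove both winners from consideration. Number the chosen winners $1,2,\dots$ in order. Their original bundles carry at least half of the payoff.

Let $s_i$ be the score of the annexed bundle, or zero if there is none. Let $H_i$ consist of the objects of the two bundles with $p_{ij}>0$. Then
$$p_i(H_i)=p_i(S_i)+s_i,\qquad p_i(H_l)\le2s_i\quad(l>i).$$
Call bidder $l$ *eligible* for $j$ if $p_{lj}>0$ and $p_{ij}\le s_i/(dk)$ for all $i<l$. A dummy bidder $0$ is eligible for everything. Let $G$ contain the objects that lie in some $H_l$ although $l$ is not eligible for them. Each pair $i<l$ accounts for at most $2dk$ of these, so $|G|\le dk^3$. Leave them with their owners.

Assign the other objects fractionally to eligible bidders by an optimal solution of
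$$\max\Big\{\sum_{l,j}lB^jz_{lj}:\ z\ge0,\ \ \sum_lz_{lj}=1\ (j\notin G),\ \ \sum_jz_{lj}b_j=b(H_l\setminus G)\ (l\ge1)\Big\},$$
where $B=k(dk)!\beta^{dk}+1$. The sets $H_l$ show that this LP is feasible. By duality there are $u_l\in\mathbb R^d$, with $u_0=0$, such that $z_{lj}>0$ only if $l$ maximises $lB^j+u_l\cdot b_j$ among the eligible bidders.

At most $dk$ objects have a tie for this maximum. Indeed, a tie gives an equation
$$(l-l')B^j=(u_{l'}-u_l)\cdot b_j,\qquad l\ne l'.$$
By Cramer's rule, any $dk+1$ of the linear forms on the right satisfy a nontrivial integer relation with coefficients of size at most $(dk)!\beta^{dk}$. Ties at $dk+1$ objects would therefore give a vanishing combination of distinct powers of $B$, with integer coefficients of size below $B$ and not all zero. This is impossible.

Give each object to the highest-numbered bidder with a positive share of it. Bidder $i$ loses shares in at most $dk$ objects. A later bidder is eligible for each of them, so the lost score is at most $s_i$. Its final bundle $T_i$ contains only objects of positive score, and
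$$w_i\cdot b(T_i)\ge p_i(H_i)-s_i\ge w_i\cdot b(S_i).$$
Thus $v_i(T_i)\ge v_i(S_i)$.

This allocation is determined by:

- the ordered list of winners;
- the objects of $G$, the tied objects, and their owners;
- the signs of the forms $w_i\cdot b_j$ and $w_i\cdot b_j-s_i/(dk)$;
- the signs of the forms $(l-l')B^j+(u_l-u_{l'})\cdot b_j$.

There are polynomially many possibilities. We evaluate them all and keep the best. □

LEMMA 4. *Fix $d$ and $k$, and suppose we are given $F$ with $F\le f^*_{IP}<2F$. In polynomial time we can compute an allocation and a fractional solution $x$ such that either the allocation is worth at least $f^*_{IP}/4$, or $\mathrm{val}_{F/k}(x)\ge F/4$.*

Proof. If the $k$ best bundles of an optimal allocation carry at least half its payoff, Lemma 3 suffices. Otherwise each remaining bundle is worth at most $\tau=F/k$, and together they are worth more than $F/2$. So the LP with capped payoffs has optimum above $F/2$.

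We first show how to generate constraints approximately. Take prices $y\ge0$, a nonempty bundle $S$ of bidder $i$, and its score vector $w$. Sort the objects with $w\cdot b_j>0$ and $y_j\le\max_{l\in S}y_l$ by increasing $y_j/(w\cdot b_j)$, breaking ties by index. Let $T$ be the shortest prefix with score at least $w\cdot b(S)$. By optimality of the fractional knapsack rule, $T$ without its last object costs at most $y(S)$. Hence
$$v_i(T)\ge v_i(S),\qquad y(T)\le2y(S).\tag{1}$$
The sorted list depends only on the price cutoff and on signs of linear forms in $w$. We can therefore list all possible $T$ in polynomial time.

Now run the ellipsoid method [10] on the system
$$y,\pi\ge0,\qquad y(\mathcal N)+\sum_i\pi_i\le F/4,\qquad y(S)+\pi_i\ge\min\{\tau,v_i(S)\}\quad\text{for all }i,S.$$
If $(y,\pi)$ meets the first two conditions, weak duality shows that $(2y,\pi)$ violates the third. By (1), our list then contains a constraint violated by $(y,\pi)$. The method thus produces an infeasible subsystem of polynomial size. By duality, the capped LP restricted to the corresponding columns has value at least $F/4$.

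If the list ever fails to supply a violated constraint, we are in the first case and may return $x=0$. □

We apply Lemma 4 with every power of two $F\le mV$ and keep the best final allocation.

### 2.3. Constructing Repair Kits

We need an ellipsoid that measures how hard each object is to replace. We use a truncated and regularised variant of the $\ell_1$ weights of Lewis [20]; see also Cohen and Peng [7].

Fix $R\ge1$ and put $\eta=1/(R\beta^{2d})$. For $\mu\in[0,1]^n$ and positive weights $\omega$, define
$$Q=\eta I+\frac1R\sum_j\mu_j\omega_jb_jb_j^\top,\qquad \ell_j=\sqrt{b_j^\top Q^{-1}b_j},\qquad \nu_j=\min\{1,\ell_j\}.$$
Call $\omega$ *admissible* if $\omega_j\max\{\ell_j,\ell_j^2\}\le1$ for all $j$. Call it *saturated* if, in addition, all these products exceed $1/2$.

The weights $\omega_j=\eta/\beta^2$ are admissible. To saturate admissible weights, repeatedly double any $\omega_j$ whose product is at most $1/2$. Increasing $\omega$ or $\mu$ increases $Q$ in the semidefinite order and so cannot increase any $\ell_j$. Hence both these doublings and any increase of $\mu$ preserve admissibility.

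The largest weight $\bar\omega$ of an admissible vector satisfies $Q\preceq(1+n\beta^2\bar\omega)I$. Since $\|b_j\|\ge1$, this gives $\bar\omega^2\le1+n\beta^2\bar\omega$. The process therefore ends after polynomially many rational operations, on numbers of polynomial length.

For saturated weights, put
$$M_j=\omega_jQ^{-1/2}b_jb_j^\top Q^{-1/2},\qquad M_0=R\eta Q^{-1}.$$
For $j\ge1$, the matrix $M_j$ has rank one and trace $\omega_j\ell_j^2\in[\nu_j/2,1]$. Consequently,
$$M_0+\sum_{j\in\mathcal N}\mu_jM_j=RI,\qquad \sum_{j\in\mathcal N}\mu_j\nu_j\le2Rd.\tag{2}$$
A *kit* is a set $Y\subseteq\mathcal N$ with $M_0+\sum_{j\in Y}M_j\succeq2I$.

LEMMA 5. *If $Y$ is a kit and $\nu(L)<1$, then $b(L)\in Z(Y)$.*

Proof. Otherwise $w\cdot b(L)>\sum_{j\in Y}|w\cdot b_j|$ for some $w$. The difference of the two sides is linear on each pointed cone cut out by the hyperplanes $b_j^\perp$ and the coordinate hyperplanes. We may therefore take $w$ on an extreme ray, and so integral with $\|w\|\le\beta^{d-1}$.

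Let $s=\sqrt{w^\top Qw}$, so that $|w\cdot b_j|\le s\ell_j\le s/\omega_j$. Since $\ell_j=\nu_j$ on $L$, we have $1\le w\cdot b(L)<s$. The kit condition now gives the contradiction
$$2s^2\le\sum_{j\in Y}\omega_j(w\cdot b_j)^2+R\eta\|w\|^2\le s\sum_{j\in Y}|w\cdot b_j|+1<s^2+1<2s^2.\qquad\square$$

To divide a pool of objects into kits, we use Marcus et al. [21, Corollary 1.5]: *if positive semidefinite rank-one matrices of trace at most $\delta$ sum to $I$, they can be split into two parts, each with sum at most $(1/\sqrt2+\sqrt\delta)^2I$.* We iterate this as in Nitzan et al. [24].

LEMMA 6. *Let $r$ be a positive integer. If $M_0+\sum_{j\in P}M_j\succeq900rI$, then $P$ contains $r$ disjoint kits. For fixed $d$, they can be found in polynomial time.*

Proof. Suppose $H=M_0+\sum_{j\in P}M_j\succeq s^2I$ with $s\ge6$. Conjugate by $H^{-1/2}$, and write the image of $M_0$ as a sum of rank-one matrices of trace at most $s^{-2}$. The quoted theorem gives two parts, each with sum at most $(1/2+2/s)I$, and hence at least $(1/2-2/s)I$. So $P$ splits into two sets $P'$, each satisfying
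$$M_0+\sum_{j\in P'}M_j\succeq(s^2/2-2s)I.$$

To find a split, round the entries of the $M_j$ to multiples of $1/(2dn)$. Dynamic programming lists one subset for each of the $(2dn)^{O(d^2)}$ attainable rounded sums. Subsets with equal rounded sums have true sums within distance one in operator norm. Testing the listed subsets thus finds a split with lower bound $s^2/2-3s\ge(s-6)^2/2$ on both sides.

Apply this recursively, with $s_0=30\sqrt r$ and $s_{a+1}=(s_a-6)/\sqrt2$. We have $s_{a+1}+15\ge(s_a+15)/\sqrt2$. For $a\le\lceil\log_2r\rceil$ it follows that $s_a\ge30/\sqrt2-15>6$. The last level consists of at least $r$ kits. □

### 2.4. Finding the Packing

Set
$$D=\lceil\sqrt d\rceil,\qquad p=\frac1{1000D},\qquad T_t=10^5tD^3,\qquad r_t=\frac{pT_t}4=25tD^2 .$$
Given $x$ and $\tau$, sort the columns by nonincreasing $\theta_c$. Cut the list into classes $1,\dots,h$ of weights $T_1,\dots,T_h$, and discard a remainder of weight below $T_{h+1}$. A column that straddles a boundary is split into two separate columns.

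Let $q_{tj}$ be the weight of the columns of class $t$ that contain $j$. Then $\sum_tq_{tj}\le1$.

**Algorithm 1** Sampling and Repair

**Initialisation:** Make the following choices independently. *Select* column $c$ with probability $px_c$. Give object $j$ at most one *label*, equal to $t$ with probability $q_{tj}$. *Reserve* object $j$ with probability $p$.

**for** $t=1,\dots,h$ **do**

1. Let $U_t$ be the union of the selected bundles of classes below $t$, and put $R=3600r_t$. Saturate the weights for $\mu_j^0=pq_{tj}$, obtaining $\nu^0$. Raise $\mu^0$ to $\mu$, where $\mu_j=pq_{tj}$ on $U_t$ and $\mu_j=q_{tj}$ elsewhere. Continue doubling until the weights are saturated again, obtaining $\nu$ and the matrices $M_j$.
2. For each column of class at least $t$, put $A_c=\sum_{j\in S_c}\mu_jM_j$. Call it *$t$-heavy* if $\operatorname{tr}A_c>R/D$. Let $W_t$ be the union of the selected bundles of classes at least $t$ that are not $t$-heavy.
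3. Form the pool $P_t$ of objects that have label $t$, lie outside $W_t$, and are either reserved or outside $U_t$.
4. For a selected column $c$ of class $t$, let $L_c$ contain the objects of $S_c$ that are reserved or belong to another selected column of class at least $t$. Call $c$ *good* if (a) it is not $s$-heavy for any $s\le t$, (b) no other selected column has its bidder, and (c) $\nu(L_c)<1$.
5. If $M_0+\sum_{j\in P_t}M_j\succeq900r_tI$ and there are at least $r_t$ good columns, choose $r_t$ of them. Find disjoint kits $Y_c\subseteq P_t$ and give $(S_c\setminus L_c)\cup Y_c$ to bidder $i_c$.

**end for**

THEOREM 1. *For monotone instances of fixed rank $d$, Algorithm 1 runs in polynomial time and returns an allocation of expected payoff at least*
$$\frac{\mathrm{val}_\tau(x)-10^5D^3\tau}{9000D}.$$

Proof. The running time follows from Section 2.3.

*Feasibility.* The winners are distinct by (b). The sets $S_c\setminus L_c$ are pairwise disjoint by the definition of $L_c$, and different pools have different labels.

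Consider a good column $c$ and a pool $P_t$. If the class of $c$ is at least $t$, then $S_c\subseteq W_t$ by (a), so $S_c\cap P_t=\emptyset$. If its class is below $t$, then $S_c\subseteq U_t$, so every object of $S_c\cap P_t$ is reserved and lies in $L_c$. The output is therefore an allocation, and $Y_c\cap S_c=\emptyset$. By Lemmas 5 and 2, each winner obtains at least $v_{i_c}(S_c)$.

We next show that, for each fixed $t$, both conditions of step 5 hold with probability at least $0.9$.

*The pool.* Condition on the selections in classes below $t$. These determine $\mu$, $\nu$, the matrices $M_j$ and $s$-heaviness for every $s\le t$. Feasibility of $x$ and (2) give
$$\sum_cx_cA_c\preceq RI.\tag{3}$$
Let $J$ be the sum of $A_c$ over the selected columns that form $W_t$. Then $\mathbb EJ\preceq pRI$. In the Frobenius norm, $\|A_c\|_F\le\operatorname{tr}A_c\le R/D$ for these columns, so independence gives
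$$\mathbb E\|J-\mathbb EJ\|_F^2\le p\cdot\frac RD\cdot Rd\le\frac{R^2}{1000}.$$
Except with probability $0.016$, the deviation is at most $R/4$. In that case
$$\sum_{j\in W_t}\mu_jM_j\preceq J\preceq(R/2)I.$$

Now condition on all selections. Each $j\notin W_t$ enters $P_t$ independently with probability $\mu_j$. The expected squared Frobenius deviation of $\sum_{j\in P_t}M_j$ is at most $\sum_j\mu_j(\operatorname{tr}M_j)^2\le Rd$. The deviation therefore exceeds $R/4$ with probability at most $16d/R<0.001$. Outside these two exceptional events, (2) yields
$$M_0+\sum_{j\in P_t}M_j\succeq(R/4)I=900r_tI.$$

*The good columns.* We bound the expected number of selected columns of class $t$ that violate each condition.

For (a), taking traces in (3) shows that the $t$-heavy columns have weight at most $dD\le D^3$. The same holds for each $s\le t$. The expected number of violations is thus at most $ptD^3=10^{-5}pT_t$.

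For (b), it is at most $p\cdot pT_t\le0.001\,pT_t$.

For (c), note that $\nu\le\nu^0$, that $\nu^0$ is deterministic, and that $\Pr[j\in U_t]\le p$. Applying (2) to both $\mu$ and $\mu^0$ gives
$$\mathbb E\sum_jq_{tj}\nu_j\le\mathbb E\sum_{j\notin U_t}\mu_j\nu_j+\sum_jpq_{tj}\nu_j^0\le4Rd.$$
Given the earlier selections and the selection of $c$, each object of $S_c$ lies in $L_c$ with probability at most $2p$. By Markov's inequality, the expected number of violations is at most
$$p\cdot2p\cdot4Rd=7200p^2d\cdot pT_t\le0.0072\,pT_t.$$

In total, the expected number of selected columns that are not good is below $0.01\,pT_t$. That number exceeds $r_t$ with probability at most $0.04$.

The number of selected columns in class $t$ has mean $pT_t=4r_t\ge100$ and variance at most $pT_t$. It is below $2r_t$ with probability at most $0.04$. The four failure probabilities sum to less than $0.1$.

*The payoff.* Let $\vartheta_t$ be the smallest $\theta_c$ in class $t$. The sorting gives
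$$\mathrm{val}_\tau(x)\le T_1\tau+\sum_{t=1}^hT_{t+1}\vartheta_t\le T_1\tau+2\sum_{t=1}^hT_t\vartheta_t .$$
The expected payoff is at least $0.9\sum_tr_t\vartheta_t$, and $r_t=T_t/(4000D)$. The claimed bound follows. □

THEOREM 2. *For every fixed $d$, monotone instances of rank at most $d$ admit a randomised polynomial-time approximation with ratio $144000\lceil\sqrt d\rceil$.*

Proof. Apply Lemma 4 with $k=8T_1$. Either we already have a 4-approximation, or Theorem 1 with $\tau=F/k$ gives expected payoff at least
$$\frac{F/4-F/8}{9000D}\ge\frac{f^*_{IP}}{144000D}.\qquad\square$$

### 2.5. The Quality of the LP Bound

The separate treatment of few winners is needed, because the LP alone has a larger gap.

THEOREM 3. *Every monotone instance of rank at most $d$ satisfies $f^*_{LP}\le18d\,f^*_{IP}$. For every $d\ge2$, some strongly monotone convex CSPP instance of rank at most $d$ has $f^*_{LP}\ge(d/2)f^*_{IP}>0$.*

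Proof. We use sensitivities in the sense of Langberg and Schulman [15]. With $0/0=0$, define
$$\sigma_j(X)=\sup_w\frac{|w\cdot b_j|}{\sum_{l\in X\cup\{j\}}|w\cdot b_l|}.$$
The vectors $(w\cdot b_j)_{j\in X}$ form a subspace of $\ell_1^X$ of dimension at most $d$. By Auerbach's lemma, it has a basis of unit vectors $e_a$ in which every unit vector has coefficients in $[-1,1]$. Thus $\sigma_j(X)\le\sum_a|e_a(j)|$ for $j\in X$, and $\sum_{j\in X}\sigma_j(X)\le d$.

Sort an optimal fractional solution by payoff and cut it into classes of weight $6d$, discarding the remainder. Label the objects as in Algorithm 1, and let $X_t$ be the set with label $t$. Independently draw one column from each class, with probabilities $x_c/(6d)$.

The value $\sigma_j(X_t)$ is independent of whether $j\in X_t$, so $\sum_jq_{tj}\,\mathbb E\sigma_j(X_t)\le d$. The bundle $S$ drawn from class $t$ therefore satisfies $\mathbb E\sum_{j\in S}\sigma_j(X_t)\le1/6$. With probability at least $2/3$, this sum is at most $1/2$. In that event, for every $w$,
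$$\sum_{j\in S}|w\cdot b_j|\le\tfrac12\sum_{j\in X_t\cup S}|w\cdot b_j|.$$
Hence $b(S)\in Z(X_t\setminus S)$. By Lemma 2, every bidder values $X_t$ at least as much as $S$.

The drawn bidder is also drawn in another class with probability at most $1/6$. So, with probability at least $1/2$, we can award $X_t$ and earn at least the smallest payoff $\vartheta_t$ of class $t$. Therefore
$$f^*_{LP}\le6d\,f^*_{IP}+6d\sum_t\vartheta_t\le18d\,f^*_{IP}.$$

For the lower bound, take a graph on $d$ vertices with none isolated. The objects are its edges, and their attributes are their incidence vectors. Put
$$g(u)=\max\{0,\ \max_a(u_a-\deg a+1)\}.$$
A bundle is worth one if it contains every edge at some vertex, and zero otherwise. Thus $f^*_{IP}$ is the independence number. Giving each star weight $1/2$ shows that $f^*_{LP}\ge d/2$. Take the complete graph. □

With [26], the same construction shows that a ratio of $d^{1-\epsilon}$ is NP-hard when $d$ is part of the input. So the running time in Theorem 2 cannot also be polynomial in $d$ unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

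## 3. Applications to Combinatorial Auctions and Cooperative Game Theory

This section uses the standard volume bound: a unit ball of dimension at most $d$ contains at most $(1+2/\epsilon)^d$ points at pairwise distances greater than $\epsilon$.

### 3.1. Auctions with Convex Synergies

Suppose licences have $d$ nonnegative attributes and each bidder's payoff is a convex, coordinatewise nondecreasing function of the attribute totals. Such an instance is strongly monotone. Another example is the spectrum payoff of [22],
$$v_i(S)=\sum_{j\in S}a_j+\mu_i\Big(\sum_{j\in S}\phi_{ij}a_j\Big)^2,$$
with nonnegative data and the square applied to the positive part of its argument. Its rank is at most $1+\operatorname{rank}(\phi_{ij})$.

The random tests in [22] have growing rank and are not covered by our fixed-rank algorithms. For those quadratic payoffs, a 2-approximation follows from [1].

THEOREM 4. *Fix $d$ and $\epsilon>0$. For strongly monotone instances of rank at most $d$ with convex $g_i$, an allocation worth at least $(1-\epsilon)f^*_{IP}$ can be found in deterministic polynomial time.*

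Proof. We first show that $k=\lfloor(1+2/\epsilon)^d\rfloor$ winners suffice, using a kernel in the spirit of Agarwal et al. [2]. Take an optimal allocation and subgradients $w_i$ of $g_i$ at $b(S_i)$. Strong monotonicity gives $w_i\cdot b_j\ge0$. The condition $g_i(0)=0$ gives $v_i(S_i)\le w_i\cdot b(S_i)$.

Let $\gamma_j=\max_iw_i\cdot b_j$. The vectors $(w_i\cdot b_j/\gamma_j)_{j:\gamma_j>0}$ lie in the $\ell_\infty$ unit ball of a space of dimension at most $d$. Keep a maximal set of bidders whose vectors are pairwise more than $\epsilon$ apart. There are at most $k$ of them, and for each $j$ some kept bidder has $w_i\cdot b_j\ge(1-\epsilon)\gamma_j$.

Move each object of a discarded bidder to such a bidder. By the subgradient inequality, the kept bidders gain at least $1-\epsilon$ times the discarded payoff.

The best allocation to $k$ given bidders can be found as in [14, 25]. Take subgradients at an optimum. Reassigning each object to a bidder maximising $w_i\cdot b_j$ does not decrease the total payoff. The result depends only on signs of linear forms in $dk$ variables, so all candidates can be listed. Finally, try all sets of at most $k$ bidders. □

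This algorithm optimises exactly over a fixed set of allocations. When the attributes are public, VCG payments therefore make it truthful on this class of payoffs [23].

### 3.2. Games with Thresholds

Suppose each task scores a coalition by a nonnegative linear combination of $d$ nonnegative attributes, and pays a reward once the score reaches a threshold. A coalition earns the best reward for which it qualifies. This payoff is quasiconvex and strongly monotone. A ratio below 2 is NP-hard already for weighted voting games [4], but the ratio need not grow with $d$.

THEOREM 5. *For every fixed $d$, strongly monotone instances of rank at most $d$ admit a randomised polynomial-time $2800$-approximation.*

Proof. Apply Lemma 4 with $k=1000\cdot5^d$. We need only treat its second outcome, with $\tau=F/k$. Delete columns of zero payoff and select each other column independently with probability $x_c/8$. For a selected column $c$, let $K_c$ contain its objects that lie in no other selected column. Let $w_c$ be the score vector of Lemma 1, so $w_c\cdot b_j\ge0$.

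Say that $c$ *survives* if no other selected column has its bidder and $w_c\cdot b(K_c)\ge\frac12w_c\cdot b(S_c)$. By Markov's inequality, a selected column survives with probability at least $1-1/8-1/4$. The expected sum of $\theta_c$ over the survivors therefore exceeds $F/52$.

Call a triple $(c,c',c'')$ of distinct selected columns *useful*, with weight $\theta_c$, if no other selected column has bidder $i_c$ and
$$v_{i_c}(K_c\cup K_{c'}\cup K_{c''})\ge v_{i_c}(S_c).$$
The oracle recognises useful triples, and disjoint useful triples give an allocation. The algorithm packs them greedily by weight, which is within a factor 3 of the best packing.

Any set of more than $3\cdot5^d$ survivors contains a useful triple. To see this, consider the matrix with entries
$$\frac{w_c\cdot b(K_{c'})}{w_c\cdot b(K_c)}.$$
It is nonnegative, has unit diagonal and has rank at most $d$. Two off-diagonal entries of at least $1/2$ in one row give a useful triple. Otherwise such entries form a digraph of out-degree at most one, which is 3-colourable. Some principal submatrix of order above $5^d$ then has all off-diagonal entries below $1/2$. Its rows contradict the volume bound with $\epsilon=1/2$.

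Sort the survivors by $\theta_c$ into blocks of $6\cdot5^d$. Each full block contains $5^d$ disjoint useful triples, whose weight is at least one sixth of the next block's total. The first block totals at most $6\cdot5^d\tau=0.006F$. The expected payoff is thus at least
$$(F/52-0.006F)/18>F/1400.\qquad\square$$

## 4. Hard Instances

### 4.1. Monotone Payoffs

The following encoding combines the moment curve with geometrically growing scales. Such scales are also used in the scheduling reductions of [5].

LEMMA 7. *Fix $K\ge1$. Let $u:2^{\mathcal N}\to\{0,1\}$ be monotone, with $u(\emptyset)=0$ and $u(S)=1$ whenever $|S|\ge K$. In polynomial time we can construct a monotone payoff $v$ of rank at most $2K+1$, with $v(\emptyset)=0$ and $u\le v\le u+1/n$. Its function $g$ is an explicit maximum of affine functions.*

Proof. Put
$$\delta=\frac1{2n^3},\qquad B=\frac{2n(2n)^{2K}}\delta,\qquad b_j=B^j(1,j,\dots,j^{2K}).$$
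For $C\subseteq\mathcal N$ with $|C|\le K$, let
$$P_C(z)=-\prod_{c\in C}(2z-2c-1)(2z-2c+1).$$
At integers, this polynomial is positive on $C$ and negative elsewhere. Define
$$p_j^C=\begin{cases}2B^jP_C(j)&\text{if }|C|<K,\\[2pt] 2B^{j-t}P_C(j)/(2j-2t+1)&\text{if }|C|=K\text{ and }t=\min C.\end{cases}$$
The denominator cancels a factor of $P_C$, so in both cases $p_j^C$ is a linear function of $b_j$. We have:

- $p_j^C\ge2$ for $j\in C$;
- $0<p_j^C\le\delta/n$ when $|C|=K$ and $j<\min C$;
- $p_j^C\le-2$ otherwise.

Put $\tilde u(C)=u(C)+\delta\sum_{c\in C}c$, so that $\tilde u(C)+\delta\le u(C)+1/n\le2$. Define
$$v(S)=\max_{|C|\le K}\{\tilde u(C)+p^C(S)-p^C(C)\}.$$
Each term is affine in $b(S)$.

Let $C(S)$ consist of the $\min\{K,|S|\}$ largest elements of $S$. If $C\ne C(S)$, then $S$ misses an element of $C$ or contains some $j$ with $p^C_j\le-2$. The term for $C$ is then at most zero. The term for $C(S)$ lies between $\tilde u(C(S))$ and $\tilde u(C(S))+\delta$, so it attains the maximum. Since $u(C(S))=u(S)$, the stated bounds follow, and $v(\emptyset)=0$.

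If adding an object leaves $C(S)$ unchanged, it adds a positive amount to $v(S)$. If it changes $C(S)$, then $\tilde u(C(S))$ rises by at least $\delta$. In both cases $v$ does not decrease. □

THEOREM 6. *There is an absolute constant $c>0$ with the following property. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, for no sufficiently large fixed $d$ is there a randomised polynomial-time $c\sqrt d$-approximation for the monotone CSPP of rank at most $d$. This holds even when $g$ is an explicit maximum of affine functions.*

Proof. We need hard packing instances whose good solutions use a constant fraction of the objects. We adapt the sampling and line gadget of Lee et al. [17], which builds on [13, 16], and give the argument in full.

Let $q$ be a large prime and $\epsilon=\min\{1/q,10^{-3}\}$. Håstad [12] proves that, given $M$ linear equations over $\mathbb F_q$ in three variables each, it is NP-hard to distinguish the following cases:

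- YES: some assignment satisfies at least a fraction $1-\epsilon$ of the equations.
- NO: every assignment satisfies at most a fraction $1/q+\epsilon\le2/q$.

By repeating the system, assume that $100$ divides $M$.

Give each variable one clone for every equation containing it, making at most $3M$ clones. A random *test* chooses two equations independently and uniformly, and replaces each variable in each equation by an independent uniform clone. It passes if both equations hold. A test uses any given clone with probability at most $2/M$.

Draw $qM/100$ independent tests. Discard every test that involves a clone used by more than $q$ tests.

In the YES case, give each clone its variable's value. A test is discarded with probability at most $6/50$, by Markov's inequality, and fails with probability at most $2\epsilon$. So with probability at least $3/4$, at least $qM/200$ retained tests pass.

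In the NO case, fix any assignment to the clones. It induces a random assignment to the variables, so it passes a random test with probability at most $4/q^2$. It passes $4M$ or more of the drawn tests with probability at most
$$\binom{qM/100}{4M}(4/q^2)^{4M}\le q^{-4M}.$$
Except with probability $q^{-M}$, none of the at most $q^{3M}$ assignments does so.

The objects are the points of one copy of $\mathbb F_q^2$ for each clone, so $n\le3Mq^2$. Give the retained tests that use a clone distinct indices in $\mathbb F_q$. For each retained test and each passing assignment to its clones, list one bundle. In the plane of each of these clones, the bundle contains the line whose slope is the clone's value and whose intercept is the test's index.

Lines of different slopes meet, while distinct parallel lines do not. Hence listed bundles are pairwise disjoint exactly when they come from distinct tests and their assignments agree.

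Let $u(S)=1$ if $S$ contains a listed bundle or $|S|\ge q^2$, and $u(S)=0$ otherwise. Apply Lemma 7 with $K=q^2$. With the probabilities above, the YES case gives $f^*_{IP}\ge qM/200$. In the NO case, a packing has fewer than $4M$ bundles containing a listed bundle and at most $3M$ bundles of size at least $q^2$. So $f^*_{IP}\le7M+1\le8M$.

The gap is $q/1600$ and the rank is at most $2q^2+1$. By Bertrand's postulate, we can choose $q=\Omega(\sqrt d)$ with $2q^2+1\le d$. A constant number of runs of a $(q/4000)$-approximation would then distinguish the two cases with bounded error. □

### 4.2. Payoffs without Monotonicity

THEOREM 7. *For every $\epsilon>0$, the CSPP with an explicit convex payoff of rank at most five is NP-hard to approximate within $n^{1/2-\epsilon}$.*

Proof. Take a graph on $\{1,\dots,h\}$ without isolated vertices, and let its edges be the objects. For the edge $\{k,l\}$, let $b_{kl}\in\mathbb Z^5$ be the coefficient vector of $1-2(z-k)^2(z-l)^2$. With $w_i=(1,i,\dots,i^4)$, the score $w_i\cdot b_{kl}$ equals one if $i\in\{k,l\}$ and is at most $-1$ otherwise. Put
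$$g(u)=\max\{0,\ \max_i(w_i\cdot u-\deg i+1)\}.$$
A bundle is worth one if it is exactly the set of edges at some vertex, and zero otherwise. So $f^*_{IP}$ is the independence number, which is NP-hard to approximate within $h^{1-2\epsilon}$ [26]. Finally, $n\le h^2$. □

## 5. Conclusion

For monotone quasiconvex payoffs of fixed rank $d$, the best ratio achievable in randomised polynomial time is $\Theta(\sqrt d)$, unless $\mathrm{NP}\subseteq\mathrm{BPP}$. The rank thus takes the place of the number of objects in the classical $\sqrt n$ threshold. Strong monotonicity removes the dependence of the ratio on $d$, while dropping monotonicity restores the dependence on $n$ already at rank five.

These results describe worst-case approximability. The constants are large and the degree of the running time grows with $d$, so we make no claim of practical efficiency. It remains open whether the ratio $O(\sqrt d)$ can be attained in time $f(d)$ times a polynomial whose degree is independent of $d$.
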